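# Multifractal random matrix model for free Meixner laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lenczewski's model for free Meixner laws, we take the small block of size one and replace the large block by an infinite chain of complex Gaussian blocks of sizes $n+\lceil gj\rceil$, with nearest neighbor coupling $b$. The law $\mu$ under the partial trace over the small block still tends to a free Meixner law as $n\to\infty$. We determine its multifractal spectrum for fixed $n$, at energies $E\in(-2,2)$ with $\theta=1/(bg(4-E^2))<2$ and for local dimensions $0<d<2$. Near $E$, the points of local dimension $d$ almost surely have Hausdorff dimension $1-(d-1-\theta/2)^2/(2\theta)$, whenever this number is positive. On the same energy range we find the dimension and the optimal Hölder exponent of $\mu$.

## 1. Introduction

Limit distributions of Gaussian matrices with block-identical variances can be computed by means of free probability [10,17]. Lenczewski [11] considered a block of vanishing asymptotic dimension attached to one large Gaussian block. Under the partial trace over the small block, he obtained the free Meixner laws.

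Convergence of moments says nothing about the fine structure of the law before the limit is taken. To study that structure, we replace the large block by an infinite chain of blocks, each coupled to its neighbors. This is a version of Wegner's orbital model [19]. We let the sizes of the blocks grow linearly, like spheres in the plane, which is the critical growth in the theory of Anderson localization.

At an Anderson critical point, the local density of states is predicted to be *multifractal* [5], with a spectrum which obeys an exact symmetry [12]. We prove an almost sure statement of this kind. Locally in the energy, the set on which $\mu([E-r,E+r])=r^{d+o(1)}$ has Hausdorff dimension
$$
f(d)=1-\frac{(d-1-\theta/2)^2}{2\theta},\qquad \theta=\frac1{bg(4-E^2)},
$$
provided that $0<\theta<2$, $0<d<2$ and $f(d)>0$. The formula is exact at every such coupling, and it satisfies the predicted symmetry $f(2-d)=f(d)+1-d$. It is the spectrum of Gaussian multiplicative chaos [7] with parameter $\gamma^2=\theta$.

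Let us describe the closest earlier work. For band matrices of constant width, the localization transition was established by Yau and Yin [20] and Drogin [4], and the critical window was studied by Ghosal and Remy [6]. Spectral types of the lattice Anderson model are treated in the recent preprints [13]. Sadel [15] found a transition at two-dimensional growth on antitrees, where the coupling between shells has rank one. Dimensions of spectral measures are known for certain scalar Jacobi matrices [2,9], and Chhaibi and Najnudel [3] identified the spectral measure of a random CMV matrix with multiplicative chaos. The last four works rest on $2\times2$ transfer matrices. In our model the couplings have full rank and the number of channels is unbounded. We know of no earlier computation of a multifractal spectrum for an operator of this type.

Our method is to reveal the blocks one at a time, as in [16], and to replace the unrevealed part of the chain by its free limit. There are three main steps:

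1. the resulting local density is almost a martingale, with an explicit variance;
2. a Riccati equation shows that the $j$-th block acts on the energy scale $j^{-2}$;
3. moment estimates and a change of measure give matching bounds on the dimension.

Subordination functions defined by expectations come from work such as [8], and resolvent martingales appear in [18]. The truncated second moment argument is adapted from multiplicative chaos [1,7].

Section 2 contains the model and the results. In Section 3 we study the addition of one block, and in Section 4 we iterate. The energy scale is identified in Section 5. The upper and lower bounds are proved in Sections 6 and 7.

## 2. Random matrix model

Fix $b\in(0,1/2)$, $g>0$, $\alpha_1\in\mathbb R$, $\beta_1>0$ and an integer $n\ge0$. Put
$$
a=1-2b,\qquad N_0=1,\qquad N_j=n+\lceil gj\rceil\ \ (j\ge1),\qquad W_j=\mathbb C^{N_j}.
$$

**Definition 2.1.** Let $M$ be the Hermitian block tridiagonal matrix on $\bigoplus_{j\ge0}W_j$ with independent blocks $A_j:W_j\to W_j$ and $B_j:W_{j+1}\to W_j$, where

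1. $A_0=\alpha_1$, and the other $A_j$ are GUE matrices with entries of variance $(1-b)/N_1$ for $j=1$ and $a/N_j$ for $j\ge2$;
2. $B_j$ has independent centered circular complex Gaussian entries, of variance $\beta_1/N_1$ for $j=0$ and $b/N_{j+1}$ for $j\ge1$.

Gaussian norm estimates show that $M$ is almost surely bounded. Let $e$ be the basis vector of $W_0$ and let $\mu$ be the spectral measure of $M$ at $e$, that is, its law under the partial trace over $W_0$. Inner products are antilinear in the first argument. We write
$$
h(z)=\langle e,(M-z)^{-1}e\rangle,\qquad Y(z)=\operatorname{Im}h(z),
$$
and denote by $m=m(z)$ the solution of $-1/m=z+m$ with $\operatorname{Im}m>0$. Recall that $|m|\le1$, with equality on $(-2,2)$.

**Proposition 2.1.** *As $n\to\infty$, the law $\mu$ converges weakly, in probability, to the free Meixner law with Jacobi sequences $(\alpha_1,0,0,\ldots)$ and $(\beta_1,1,1,\ldots)$.*

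*Proof.* Remove $W_0$. Each moment of the remaining matrix under the partial trace over $W_1$ involves finitely many blocks. Their sizes are asymptotically equal and the variances in each row sum to $1+o(1)$. Thus every non-crossing pairing has limit weight one [10,17], and the limit is the semicircle law. Since $B_0$ is an independent Gaussian vector, the Schur complement formula gives $h(z)\to(\alpha_1-z-\beta_1m)^{-1}$. This is the required continued fraction. ∎

Affine maps give all free Meixner laws with $\beta_1,\beta_2>0$. From now on $n$ is fixed. For $|E|<2$, set
$$
\theta(E)=\frac1{bg(4-E^2)},\qquad f_E(d)=1-\frac{(d-1-\theta(E)/2)^2}{2\theta(E)}.
$$
The interval $\mathcal C=\{E\in(-2,2):\theta(E)<2\}$ is nonempty exactly when $8bg>1$. Let
$$
\mathcal L(d)=\Big\{E:\ \lim_{r\downarrow0}\frac{\log\mu([E-r,E+r])}{\log r}=d\Big\}
$$
be the set of points of *local dimension* $d$.

**Theorem 2.1.** *Let $I\subset\mathcal C$ be a compact interval of positive length, let $0<d<2$, and put $F=\max_{E\in I}f_E(d)$. If $F\ge0$, then almost surely*
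$$
\dim_H(\mathcal L(d)\cap I)=F.
$$
*If $F<0$, then $\mathcal L(d)\cap I$ is almost surely empty.*

Here $\dim_H\emptyset=0$.

**Theorem 2.2.** *The following hold almost surely.*

1. *The local dimension is $1-\theta(E)/2$ at $\mu$-almost every $E\in\mathcal C$, and $1+\theta(E)/2$ at Lebesgue-almost every $E\in\mathcal C$.*
2. *On each compact interval $I\subset\mathcal C$ of positive length, the supremum of the Hölder exponents of the distribution function of $\mu$ is $\min_I(1-\sqrt{\theta/2})^2$.*

We shall read local dimensions from $Y$.

**Lemma 2.1.** *For $0<d<2$, we have $E\in\mathcal L(d)$ if and only if $Y(E+i\eta)=\eta^{d-1+o(1)}$ as $\eta\downarrow0$. It suffices to consider $\eta=2^{-k}$.*

*Proof.* Put $\mu_r=\mu([E-r,E+r])$. One implication follows from
$$
\mu_\eta/2\le\eta Y(E+i\eta)\le C\sum_{k\ge0}4^{-k}\mu_{2^k\eta}.
$$
Conversely, the first inequality gives $\mu_r\le r^{d-o(1)}$. For $\eta=r^{1+\varepsilon}$ we then have $\eta Y(E+i\eta)\le\mu_r+\eta^2r^{d-2-o(1)}$. The last term is negligible since $d<2$, so $\mu_r\ge\eta^{d+o(1)}$. The final assertion follows from Harnack's inequality. ∎

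## 3. Addition of one block

Fix a compact interval $J\subset(-2,2)$ and let $\mathcal Z=J+i[0,1]$. All estimates are for large $j$. An event has *overwhelming probability* if, for every $p$, its probability is at least $1-j^{-p}$ for large $j$, uniformly in the parameters and in the conditioning. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

Let $\mathcal F_j$ be generated by the $A_i,B_i$ with $i<j$, and let $\mathbb E_j$ be the associated conditional expectation. Let $P_j$ be the projection onto $W_j$. Denote by $M_j$ the compression of $M$ to $V_j=W_0\oplus\dots\oplus W_j$, with $A_j$ replaced by zero. Put
$$
G_j(z,w)=(M_j-z-wP_j)^{-1},\qquad D_j=P_jG_jP_j,\qquad s_j=N_j^{-1}\operatorname{Tr}D_j.
$$
A parameter $(z,w)$ is *upper* if $z\in\mathcal Z$ and $\operatorname{Im}w>0$, and *lower* if its conjugate is upper. Inequalities are written for upper parameters, the other case being symmetric.

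Almost surely all $B_i^*$ are injective. If $(M_j-z-wP_j)\psi\in\mathbb Ce$ and $P_j\psi=0$, then the rows $j,j-1,\ldots,1$ give $\psi=0$. A vector in the kernel satisfies $P_j\psi=0$, as one sees by taking imaginary parts. Hence $G_j$ exists even for real $z$, and $P_jG_je\ne0$.

Primes will refer to a second parameter. The resolvent identity gives
$$
G_j-G_j'^*=G_j\big(z-\bar z'+(w-\bar w')P_j\big)G_j'^*,\tag{3.1}
$$
$$
P_jG_j(z,\omega)=\big(1+(\omega-w)D_j(z,\omega)\big)P_jG_j(z,w).\tag{3.2}
$$
The outer factors in (3.1) can be interchanged. In particular, $\operatorname{Im}D_j\ge(\operatorname{Im}w)D_j^*D_j$ and $\|D_j\|\le1/\operatorname{Im}w$.

In this section we condition on $\mathcal F_j$. Write $N=N_j$, $A=A_j$, $B=B_j$ and $b'=bN_j/N_{j+1}=b+O(1/j)$. Let $w,\omega$ range over compact subsets of the upper half-plane, on which constants may depend. Set
$$
\zeta=z+w,\qquad \widehat G=G_{j+1}(z,w),\qquad G=G_j(z,\omega),\qquad D=P_jGP_j,
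$$
$$
S=A+\zeta^{-1}BB^*+\omega,\qquad\Gamma=(1+DS)^{-1},\qquad R=-S\Gamma,\qquad\Lambda=\zeta^{-1}B^*\Gamma.
$$
For $f\in V_j$, put $v=P_jGf$ and $\psi=\widehat Gf$. Eliminating the last block, we obtain
$$
\psi|_{V_j}=G(f+Rv),\qquad P_j\psi=\Gamma v=v+DRv,\qquad P_{j+1}\psi=\Lambda v.\tag{3.3}
$$
The last two diagonal blocks of $\widehat G$ are $\Gamma D$ and $-\zeta^{-1}+\zeta^{-2}B^*\Gamma DB$.

By a *word* we mean a fixed polynomial in $A,B,D,\Gamma$ and their adjoints, at one or two parameters, whose coefficients are polynomials in $\zeta^{-1},\omega$ and their conjugates.

**Lemma 3.1.** *We have $\mathbb P(\|\Gamma\|>t\mid\mathcal F_j)\le t^{-cN}$ for $t\ge C$. For every word $\mathcal W$, every $\mathcal F_j$-measurable matrix $\Pi$ and every $p$,*
$$
\big\|\operatorname{Tr}\Pi\mathcal W-\mathbb E_j\operatorname{Tr}\Pi\mathcal W\big\|_{L^p}\le C_pN^{-1/2}\|\Pi\|_2\qquad(j\ge j(p)).\tag{3.4}
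$$

*Proof.* Let $s=t^{1/24}$. Suppose that $\|A\|+\|B\|\le s$ and that $\psi=\Gamma v$ is a unit vector with $\|v\|<1/t$. Then $\rho=-S\psi$ satisfies $\|\rho\|\le Cs^2$ and $D\rho=\psi-v$. Moreover,
$$
\operatorname{Im}\omega-\frac{\operatorname{Im}\zeta}{|\zeta|^2}\|B^*\psi\|^2=\operatorname{Im}\langle\rho,\psi\rangle\ge\operatorname{Im}\omega\,\|D\rho\|^2-\frac{Cs^2}t.
$$
Thus $\|B^*\psi\|\le Cs/\sqrt t$, and so
$$
\|(A+\omega)D\rho+\rho\|+\|B^*D\rho\|\le Cs^2/\sqrt t,\qquad\|D\rho\|\ge1/2.
$$
The same bounds hold at a point of a $t^{-1/2}$-net of the ball of radius $Cs^2$. This net can be chosen with at most $(Cs^2\sqrt t)^{2N}$ points. For fixed $\rho$, the Gaussian vector $(AD\rho,B^*D\rho)$ has at least $4N-1$ independent real coordinates of variance at least $c/N$. The bounds therefore have probability at most $(Cs^2/\sqrt t)^{4N-1}$. A union bound, together with $\mathbb P(\|A\|+\|B\|>s)\le e^{-cNs^2}$, proves the first assertion.

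The gradient of $\operatorname{Tr}\Pi\mathcal W$ is bounded by $\|\Pi\|_2$ times a polynomial in $\|A\|,\|B\|,\|\Gamma\|$. A rational function with integrable gradient has no poles on almost every line, so this function belongs to the Gaussian Sobolev space. Now (3.4) is the Gaussian Poincaré inequality in $L^p$. ∎

Let $\hat y$ and $\hat x$ be the normalized traces of $\widehat G$ over $W_j$ and $W_{j+1}$. From now on we choose
$$
x=\mathbb E_j\hat x,\qquad y=\mathbb E_j\hat y,\qquad\omega=ay+bx.
$$
These are holomorphic functions of $w$. For two parameters, each upper or lower, put
$$
t=N^{-1}\operatorname{Tr}DD'^*,\qquad K=a+bb'x\bar x',\qquad\lambda=\frac{bx\bar x'}{1-Kt}.
$$

**Lemma 3.2.** *We have $|x|+|y|\le C$, $\operatorname{Im}x\ge c$ and $|1-Kt|\ge c$. Moreover,*
$$
-1/x=\zeta+b'y+O(N^{-2}),\qquad y=s_j(z,\omega)+O(N^{-2}),\qquad\|\mathbb E_jR\|_2\le CN^{-3/2},\tag{3.5}
$$
$$
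\mathbb E_j\operatorname{Tr}\Lambda\Pi\Lambda'^*=\lambda\operatorname{Tr}\Pi+O(N^{-3/2})\|\Pi\|_2.\tag{3.6}
$$
*If $v=P_jGe$, $u=P_jG^*e$ and $\Delta=\langle u,Rv\rangle=\widehat G_{ee}-G_{ee}$, then*
$$
\mathbb E_j\Delta\bar\Delta'=\frac{K\lambda}{bx\bar x'N}\langle u,u'\rangle\langle v',v\rangle+O(N^{-3/2})\|u\|\|u'\|\|v\|\|v'\|.\tag{3.7}
$$

*Proof.* Let $X$ be the Hermitian matrix on $W_j\oplus W_{j+1}$ with blocks $A,B,B^*,0$, and let $\mathsf v_{kl}$ be the variances of its entries. We use
$$
\mathbb E_j[X_{kl}F]=\mathsf v_{kl}\mathbb E_j\partial_{lk}F,\qquad\partial_{lk}\widehat G_{ii'}=-\widehat G_{il}\widehat G_{ki'},
$$
and the same rule for $\widehat G^*$. By (3.4), normalized traces of words fluctuate by $O(1/N)$.

Lemma 3.1 with $\omega=i$ bounds $x$ and $y$. Integration by parts in the last diagonal block gives $\zeta x=-1-b'\mathbb E_j\hat x\hat y$. This proves the first equation in (3.5) and $|x|\ge c$. Since $\operatorname{Im}\hat x\ge(\operatorname{Im}w)|\hat x|^2$, we get $\operatorname{Im}x\ge c$. Thus our $\omega$ stays in a deterministic compact subset of the upper half-plane.

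Let $\hat\omega=a\hat y+b\hat x$. Since $Rv=-P_j(X+\omega)\psi$,
$$
\mathbb E_j[(Rv)_kF]=\mathbb E_j[(\hat\omega-\omega)\psi_kF]-\sum_l\mathsf v_{kl}\mathbb E_j[\psi_l\,\partial_{lk}F].\tag{3.8}
$$
Every $v\in W_j$ arises from some $f$. Taking $F=1$, we see that $\mathbb E_j\operatorname{Tr}\Pi R$ is the covariance of $\hat\omega$ and $\operatorname{Tr}\Pi\Gamma$, which is $O(N^{-3/2})\|\Pi\|_2$. Together with $\Gamma=1+DR$, this proves (3.5).

Imaginary parts in (3.5) give
$$
(a+bb'|x|^2)\operatorname{Im}y\le\operatorname{Im}\omega-c,\qquad N^{-1}\|D\|_2^2\le\frac{\operatorname{Im}y}{\operatorname{Im}\omega}+O(N^{-2}).\tag{3.9}
$$
The Cauchy–Schwarz inequality now yields $|Kt|\le1-c$.

Put $O_1=\langle\Gamma'v',\Gamma v\rangle$ and $O_2=\langle\Lambda'v',\Lambda v\rangle$. Integration by parts in $\zeta O_2=\langle\Lambda'v',B^*\Gamma v\rangle$ gives
$$
\zeta\,\mathbb E_jO_2=-\mathbb E_j\big[b\,\overline{\hat x'}\,O_1+b'\hat yO_2\big].
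$$
Using $\Gamma v=v+DRv$ and (3.8), we get
$$
\mathbb E_jO_1=\mathbb E_j\big[\langle\Gamma'v',v\rangle+(\hat\omega-\omega)\langle\Gamma'v',D\Gamma v\rangle+\hat t\,(aO_1+b'O_2)\big],
$$
where $\hat t=N^{-1}\operatorname{Tr}(\Gamma'D')^*D$ has mean $t+O(N^{-2})$. Both identities extend by linearity from $vv'^*$ to any $\Pi$. Replace the normalized traces by their means. Up to $O(N^{-3/2})\|\Pi\|_2$, we obtain
$$
\mathbb E_jO_2=bx\bar x'\,\mathbb E_jO_1,\qquad\mathbb E_jO_1=\operatorname{Tr}\Pi+Kt\,\mathbb E_jO_1,
$$
and (3.6) follows.

Finally, take $F=\bar u_k\bar\Delta'$ in (3.8) and sum over $k$. The first term contributes only to the error in (3.7). The second equals
$$
N^{-1}\mathbb E_j\big[\langle u,P_j\widehat G'^*e\rangle(aO_1+b'O_2)\big].
$$
By (3.3)–(3.5), the first factor inside the expectation is $\langle u,u'\rangle+O(N^{-1/2})\|u\|\|u'\|$ in $L^2$. This proves (3.7). ∎

Exceptional energies matter for Hausdorff dimension, so we need a uniform version of Lemma 3.1.

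**Lemma 3.3.** *Fix $\varepsilon>0$ and finitely many words. With overwhelming probability given $\mathcal F_j$,*
$$
\|A\|,\|B\|,\|\Gamma\|\le C_0,\qquad|\operatorname{Tr}\Pi\mathcal W-\mathbb E_j\operatorname{Tr}\Pi\mathcal W|\le j^{-1/2+\varepsilon}\|\Pi\|_2
$$
*simultaneously for all parameters in the given compact sets and for $\Pi$ equal to $1$, $P_jGee^*G'^*P_j$ or $P_jGG'^*P_j$.*

*Proof.* Regard $\omega,\omega'$ as free variables. The entries of $D,D',\Pi$ are rational functions of degree $O(j^2)$ in a bounded number of real variables. The positions of the parameters and of the entries of $D,D',\Pi/\|\Pi\|_2$ in a grid of mesh $j^{-10}$ are therefore determined by the signs of $j^{O(1)}$ polynomials of degree $j^{O(1)}$.

A family of $s$ real polynomials of degree at most $d$ in $k$ variables has at most $(Csd)^k$ sign patterns [14]. Hence these data have a net of polynomial size. Apply Lemma 3.1 on the net. The resolvent identity for $\Gamma$ extends the estimates to all parameters, both for the words and for their expectations. ∎

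## 4. The local density as a martingale

Put $w_z=(1-b)m(z)$. This is the free limit of the contribution of the unrevealed blocks. Unless stated otherwise, $G_j$ is evaluated at $(z,w_z)$ and Section 3 is used with $w=w_z$. Define
$$
h_j=\langle e,G_je\rangle,\quad Y_j=\operatorname{Im}h_j,\quad v_j=P_jG_je,\quad u_j=P_jG_j^*e,\quad T_j=\operatorname{Tr}\operatorname{Im}G_j,\quad\epsilon_j=|s_j-m|.
$$
Each $Y_j$ is continuous and positive on $\mathcal Z$. By (3.1),
$$
\operatorname{Im}w_z\,\|u_j\|^2\le Y_j,\qquad\operatorname{Im}w_z\,\|v_j\|^2\le Y_j,\qquad\operatorname{Im}w_z\,\|G_jP_j\|_2^2\le T_j,\tag{4.1}
$$
with equalities for real $z$. The last relation also holds for $P_jG_j$. For two upper parameters, put
$$
Q_j(w,w')=(z-\bar z')P_jG_jG_j'^*P_j=D_j-D_j'^*-(w-\bar w')D_jD_j'^*,\tag{4.2}
$$
$$
\sigma_j(w,w')=\frac{(1-b)^2}{b\,(w_z-\bar w_{z'})}\,\frac{\operatorname{Tr}Q_j(w,w')}{N_j},\qquad\sigma_j=\sigma_j(w_z,w_{z'}).
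$$
If $z=z'$, then $\sigma_j\ge0$, and $\sigma_j=0$ when $z$ is also real.

**Lemma 4.1.** *There are $\epsilon_*>0$ and $\kappa<1$ with the following property. Suppose that $\epsilon_j(z),\epsilon_j(z')\le\epsilon_*$, and put $\delta=\epsilon_j(z)+\epsilon_j(z')+1/j$. Then*

1. *$|x-m|\le\kappa\epsilon_j(z)+C/j$ and $|y-m|+|\omega-w_z|\le C\delta$;*
2. *for the pair $(z,w_z),(\bar z',\bar w_{z'})$ we have $|\lambda|\le\kappa$, and also $|\partial_w\omega|\le\kappa$;*
3. *for the pair $(z,w_z),(z',w_{z'})$ we have $1/\lambda=1+\sigma_j+O(\delta+|z-\bar z'|)$.*

*Proof.* By (3.5),
$$
x-m=bxm(y-m)+O(1/j),\qquad\omega-w_z=(a+b^2xm)(y-m)+O(1/j),
$$
$$
y-s_j(z,w_z)=t_0(\omega-w_z)+O(j^{-2}),\qquad t_0=N^{-1}\operatorname{Tr}D_j(z,\omega)D_j(z,w_z).
$$
Since $a+b^2=(1-b)^2$, Cauchy–Schwarz and (3.9) give $|(a+b^2xm)t_0|\le\sqrt{1-b}+C\delta$. Hence $x-m$, $y-m$ and $\omega-w_z$ are $O(\delta)$. It follows that $|t_0|$ and $|t|$ are at most $(1-b)^{-1}+C\delta$.

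The argument of $m(z)m(z')$ stays away from $0$ modulo $2\pi$. Thus $|a+b^2m(z)m(z')|\le(1-b)^2-c$, and
$$
\frac{b}{1-|a+b^2m(z)m(z')|/(1-b)}\le1-c.
$$
This proves (1) and the bound on $\lambda$ in (2). Differentiating (3.5), with Cauchy's estimate for the errors, shows that $\partial_w\omega=\lambda+O(N^{-2})$ for the pair in (2) with $z'=z$.

For two upper parameters, (4.2) expresses $t$ in terms of $\operatorname{Tr}Q_j$. Inserting (3.5), we obtain
$$
\frac1\lambda=\frac1{\omega-\bar\omega'}\Big(\zeta-\bar\zeta'+\frac K{bx\bar x'}\,\frac{\operatorname{Tr}Q_j(\omega,\omega')}N\Big)+O(N^{-2}).
$$
Since $m(z)\overline{m(z')}=1+O(|z-\bar z'|)$, this gives (3). ∎

**Definition 4.1.** Let $0<\varepsilon\le1/20$. We say that $z$ is *$\varepsilon$-regular at time $j$* if

1. $\epsilon_j\le j^{-1+\varepsilon}$;
2. $|Y_j/Y_{j-1}-1|\le j^{-1/2+\varepsilon}$, and $\|A\|,\|B\|,\|\Gamma\|\le C_0$ in the step from $j-1$ to $j$;
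3. $|\langle u_j,v_j\rangle|\le j^{-1/2+\varepsilon}Y_j$;
4. for real $z$, also $|\operatorname{Tr}P_jG_j^2P_j|\le j^{-1/2+\varepsilon}T_j+j^{1+\varepsilon}$.

The word *regular* alone refers to $\varepsilon=1/20$.

**Proposition 4.1.** *Given $\mathcal F_{\lfloor j/2\rfloor}$, with overwhelming probability all $z\in\mathcal Z$ are $\varepsilon$-regular at time $j$. Given $\mathcal F_j$, with overwhelming probability every point which is $\varepsilon$-regular at time $j$ remains so at time $j+1$.*

*Proof.* We work on the event that Lemma 3.3, with exponent $\varepsilon/2$, holds in all the steps concerned. First we show that, for some fixed $l$, any $l$ such steps ending at a large time $i$ force $\epsilon_i\le\epsilon_*$.

Start from $w^{(0)}=w_z$. Let $x_k,y_k,w^{(k+1)}$ be the values of $x,y,\omega$ in the step from $i-k-1$ to $i-k$, with $w=w^{(k)}$. By Lemma 3.2, $x_k$ and $w^{(k)}$ lie in compact subsets of the upper half-plane which depend only on $k$. We use these sets in Lemma 3.3. It gives $s_i(z,w_z)=x_0+o(1)$ and $y_k=x_{k+1}+o(1)$. If no $l$ works, a diagonal argument produces $z\in\mathcal Z$ and an infinite sequence in the upper half-plane with $x_0\ne m$ and
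$$
-1/x_0=z+(1-b)m+bx_1,\qquad-1/x_k=z+ax_k+bx_{k-1}+bx_{k+1}\quad(k\ge1).
$$
Imaginary parts give $|x_k|\le a^{-1/2}$ for $k\ge1$. Put $f_k=|x_k-m|$ and $g_k=\sqrt{\operatorname{Im}x_k}$. Then, for $k\ge1$,
$$
f_k\le|x_k|(af_k+bf_{k-1}+bf_{k+1}),\qquad g_k\ge|x_k|(ag_k+bg_{k-1}+bg_{k+1}),
$$
while $0<f_0\le b|x_0|f_1$ and $g_0>b|x_0|g_1$. Hence the Wronskian $f_{k+1}g_k-f_kg_{k+1}$ is positive and nondecreasing. As $(f_k)$ is bounded, the positive sequence $g_k/f_k$ decreases by at least a fixed amount at every step. This is a contradiction.

Once $\epsilon_i\le\epsilon_*$, Lemma 4.1 gives $\epsilon_{i+1}\le\kappa\epsilon_i+Ci^{-1+\varepsilon/2}$. Condition (1) is therefore reached in $O(\log j)$ steps and then persists. Condition (2) follows from
$$
h_{i+1}-h_i=\langle u,Rv\rangle+(\omega-w_z)\langle u_i,v_i\rangle+O(\delta^2Y_i),\tag{4.3}
$$
which is a consequence of (3.2), (3.3) and (4.1). Next, (3.6) and Lemma 4.1(2) give
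$$
|\langle u_{i+1},v_{i+1}\rangle|\le\kappa|\langle u_i,v_i\rangle|+Ci^{-1/2+\varepsilon/2}Y_i.
$$
For real $z$ they also give
$$
|\operatorname{Tr}P_{i+1}G_{i+1}^2P_{i+1}|\le\kappa|\operatorname{Tr}P_iG_i^2P_i|+Ci^{-1/2+\varepsilon/2}T_i+Ci,
$$
and (3.6) with Lemma 4.1(3) gives $T_{i+1}\ge(1-o(1))T_i$. The two quantities being estimated are always bounded by $CY_i$ and $CT_i$. Thus (3) and (4) are also reached in $O(\log j)$ steps and persist. ∎

Let $r_j=Y_{j+1}/Y_j$, and let $\chi_j$ be the indicator of regularity at time $j$. For real $E,E'$, put
$$
o_j(E,E')=\frac{|\langle v_j',v_j\rangle|+|\langle u_j',v_j\rangle|}{\sqrt{Y_jY_j'}}\le C.
$$

**Proposition 4.2.** *Let $z=E+i\eta$ be regular at time $j$. Up to errors $O(j^{-5/4})$, uniformly for bounded $q$,*
$$
\mathbb E_jr_j=1,\qquad\mathbb E_j(r_j-1)^2=\frac{2\theta_j}j,\qquad\mathbb E_j[\chi_{j+1}r_j^q]=1+\frac{q(q-1)\theta_j}j,\tag{4.4}
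$$
*where $0\le\theta_j\le\theta(E)+C\eta$, and $\theta_j=\theta(E)$ if $\eta=0$. For real regular $E,E'$,*
$$
\mathbb E_jT_{j+1}\le(1+Cj^{-5/4})T_j+Cj,\tag{4.5}
$$
$$
|\operatorname{Cov}_j(r_j,r_j')|\le Cj^{-1}o_j(E,E')+Cj^{-5/4}.\tag{4.6}
$$

*Proof.* The mean of $r_j$ follows from (4.3), (3.5) and condition (3). Formula (3.7), with the second parameter conjugate to the first, shows that $\mathbb E_j\Delta^2=O(j^{-5/4})Y_j^2$. With equal parameters and $\eta=0$, it gives
$$
\frac{\mathbb E_j|\Delta|^2}{Y_j^2}=\frac{(1-b)^2}{bN_j(\operatorname{Im}w_E)^2}+O(j^{-5/4})=\frac{4\theta(E)}j+O(j^{-5/4}).
$$
For $\eta>0$, (4.1) and $\sigma_j\ge0$ give the corresponding upper bound. This proves the second formula in (4.4). The third follows by Taylor expansion, using condition (2) and Proposition 4.1.

Applying (3.7) to $\mathbb E_j\Delta\bar\Delta'$ and $\mathbb E_j\Delta\Delta'$ gives (4.6). Finally,
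$$
\operatorname{Tr}G_{j+1}-\operatorname{Tr}G_j=\operatorname{Tr}(RP_jG^2P_j)+(\omega-w_E)\operatorname{Tr}P_jG_j^2P_j+O(\delta^2T_j+j).
$$
Now (3.5) and condition (4) give (4.5). ∎

To compare real and complex energies we use $\phi_j=G_j(E,w_E)e$.

**Lemma 4.2.** *For $z=E+i\eta\in\mathcal Z$,*
$$
Y_j(z)\le C\big(Y_j(E)+\eta\|\phi_j\|^2\big),\qquad Y_j(z)\asymp Y_j(E)\ \text{ if }\ \eta\|\phi_j\|^2\le Y_j(E).\tag{4.7}
$$
*Fix a large $j_0$ and $\varepsilon>0$. Given $\mathcal F_{j_0}$, the following has overwhelming probability as $L\to\infty$: for each $j\le L$ such that $E$ is regular throughout $[j_0,j]$,*
$$
\|\phi_j\|\le\|\phi_{j_0}\|+L^\varepsilon\max_{j_0\le i\le j}\sqrt{T_iY_i}.\tag{4.8}
$$

*Proof.* By Harnack's inequality, replacing $w_z$ by $w_E$ changes $Y_j(z)$ by a bounded factor. After this replacement, the resolvent identity and (3.1) give $|Y_j(z)-Y_j(E)|^2\le Y_j(z)\,\eta\|\phi_j\|^2$. This proves (4.7).

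At regular times $T_i\ge ci$, and in regular steps $T_{i+1}\le CT_i$. By (3.3),
$$
\phi_{i+1}-\phi_i=(\omega-w_E)G_iv+GRv+\Lambda v.
$$
In a regular step this has norm at most $C\sqrt{T_iY_i}$, which suffices for $i\le L^{\varepsilon/2}$.

For larger $i$ we may assume that $\delta\le Ci^{-1+\varepsilon/4}$, by Proposition 4.1. The symmetry $B\mapsto-B$ gives $\mathbb E_i\Lambda=0$. Hence the conditional mean of the increment has norm at most $Ci^{-1+\varepsilon/4}\sqrt{T_iY_i}$. Applying (3.4) to each coordinate of $GRv$ shows that the centered increment has conditional $L^p$ norm at most $C_p\sqrt{T_iY_i/i}$. Stop when regularity fails or when $T_iY_i$ exceeds $2^kT_{j_0}Y_{j_0}$, and apply Burkholder's inequality in Hilbert space. A union bound over $0\le k\le CL$ proves (4.8). ∎

## 5. The diffusive scale

We now show that the $j$-th block is invisible at distances much larger than $j^{-2}$ from the real axis. It also acts almost independently on real energies separated by such a distance.

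**Proposition 5.1.** *There is $c_0>0$ such that, for every $\varepsilon\in(0,1)$, each of the following has overwhelming probability given $\mathcal F_{\lfloor j/8\rfloor}$.*

1. *For given $z\in\mathcal Z$ with $j^{-2+\varepsilon}\le\operatorname{Im}z\le c_0$, we have $\|v_j\|^2\le\exp(-j^{\varepsilon/3})$.*
2. *For given $E,E'\in J$ with $j^{-2+\varepsilon}\le|E-E'|\le c_0$, we have $o_j(E,E')\le j^{-\varepsilon/10}$.*

*Proof.* Take $z'=z$ in (1) and $(z,z')=(E,E')$ in (2). Put
$$
\varpi=-i(z-\bar z'),\qquad\sigma_*=\Big(\frac{\varpi}{2b\operatorname{Im}m(z)}\Big)^{1/2},\qquad\ell=|\sigma_*|^{-1},\qquad\Sigma_k=|\sigma_k|+|\sigma_*|.
$$
Then $|\arg\sigma_*|\le\pi/4$ and $\ell\le Cj^{1-\varepsilon/2}$. Let $\varepsilon'=\varepsilon/100$ and $\delta=j^{-1+\varepsilon'}$. We may assume $\varepsilon'$-regularity, and Lemma 3.3 with exponent $\varepsilon'$, at all times $k\in[j/4,j]$. Martingale sums below are stopped at the first failure of the bounds in use. We shall prove that $\sigma_k$ is close to $\sigma_*$ for $k\ge j/2$.

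*Step 1: a priori bounds.* For a common value $w$, the matrices $U=1+2i(\operatorname{Im}w)D_k(z,w)$ and $U'$ are contractions, and
$$
1-UU'^*=-2i(\operatorname{Im}w)\,Q_k(w,w).
$$
Every contraction $V$ satisfies $\|1-V\|_2^2\le2\operatorname{Re}\operatorname{Tr}(1-V)$. Using (3.2) and $|w_z-w_{z'}|\le C|\varpi|$, we obtain
$$
|\sigma_k|\le C,\qquad\operatorname{Re}\sigma_k\ge-C|\varpi|,\qquad\|Q_k(w,w')\|_2^2\le Cj\,\Sigma_k\tag{5.1}
$$
for $w,w'$ in compact sets. In particular, $\sigma_k(w,w')$ and its derivatives are $O(\sqrt{\Sigma_k})$. Note also that $\delta\sqrt{\Sigma_k}\le j^{-1/2}\Sigma_k$.

By (3.3),
$$
Q_{k+1}(w,w')=\Lambda Q_k(\omega,\omega')\Lambda'^*+(z-\bar z')D_{k+1}D_{k+1}'^*.\tag{5.2}
$$
Taking traces gives, uniformly on compact sets,
$$
\sigma_{k+1}(w,w')=\lambda\,\sigma_k(\omega,\omega')+O\big(|\varpi|+\delta\sqrt{\Sigma_k}\big).\tag{5.3}
$$

*Step 2: derivatives.* Let $d_k=|\partial_w\sigma_k|+|\partial_{\bar w'}\sigma_k|$, evaluated at $(w_z,w_{z'})$. Both explicit terms in (5.3) are holomorphic in $(w,\bar w')$. Cauchy's estimate and Lemma 4.1(2) give
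$$
d_{k+1}\le\kappa|\lambda|d_k+C\Sigma_k.
$$
By Lemma 4.1(3) and (5.1), $c\le|\lambda|\le1+C(\delta+|\varpi|)$. Hence (5.3) also gives
$$
\big(1-C|\varpi|^{1/2}-Cj^{-1/2}\big)|\lambda|\Sigma_k\le\Sigma_{k+1}\le C\Sigma_k.
$$
For small $c_0$, it follows that $d_{k+1}/\Sigma_{k+1}\le\kappa'd_k/\Sigma_k+C$ with $\kappa'<1$. Initially this ratio is $O(\sqrt\ell)$. After $O(\log j)$ steps we therefore have $d_k\le C\Sigma_k$, and so $\sigma_k(\omega,\omega')=\sigma_k+O(\delta\Sigma_k)$.

*Step 3: the Riccati equation.* By (4.2), the normalized trace of $D_{k+1}D_{k+1}'^*$ is $(1-b)^{-1}+O(\delta+\Sigma_k)$. Now (5.2), (3.6) and Lemma 4.1(3) give
$$
\sigma_{k+1}=\frac{\sigma_k}{1+\sigma_k}+\sigma_*^2+\xi_k+O\big((\delta+|\varpi|)\Sigma_k\big).
$$
Here $\xi_k$ is a martingale difference whose conditional $L^p$ norms are $O(j^{-1}\sqrt{\Sigma_k})$, and $|\xi_k|\le C\delta\sqrt{\Sigma_k}$ on our event.

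Put $\gamma_k=(\sigma_k-\sigma_*)/(\sigma_k+\sigma_*)$. By (5.1), $|\sigma_k+\sigma_*|\ge c\Sigma_k$, so $\gamma_k$ is bounded. The identity
$$
\frac\sigma{1+\sigma}+\sigma_*^2\mp\sigma_*=\frac{(\sigma\mp\sigma_*)(1\mp\sigma_*)+\sigma\sigma_*^2}{1+\sigma}
$$
and Taylor's formula yield
$$
\gamma_{k+1}=\frac{1-\sigma_*}{1+\sigma_*}\,\gamma_k+\xi_k'+O(\delta+|\varpi|),
$$
with martingale differences $\xi_k'$ of size $O(\sqrt\ell/j)$ in $L^p$. The multiplier is deterministic and has modulus at most $1-c/\ell$. By Burkholder's inequality, with overwhelming probability
$$
|\gamma_k|\le C\ell(\delta+|\varpi|)\le1/10\qquad(j/2\le k\le j),
$$
provided that $c_0$ is small. Thus $\operatorname{Re}\sigma_k\ge c/\ell$, and Lemma 4.1(3) gives
$$
|\lambda|\le1-c/\ell\qquad(j/2\le k\le j).\tag{5.4}
$$

*Step 4: conclusion.* In case (1), (3.6) and (5.4) give
$$
\|v_{k+1}\|^2\le\|v_k\|^2(1-c/\ell+\xi_k''+C\delta),
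$$
with martingale differences $\xi_k''$ of size $O(j^{-1/2})$ in $L^p$. Their sum over $[j/2,j]$ is at most $j^{\varepsilon'}$ with overwhelming probability. Since $j/\ell\ge cj^{\varepsilon/2}$ and $\|v_k\|^2\le C/\operatorname{Im}z$, assertion (1) follows.

In case (2), let $O_k=|\langle v_k',v_k\rangle|^2/(Y_kY_k')$. By (3.6), (4.3) and (5.4),
$$
O_{k+1}\le(1-c/\ell)O_k+\xi_k''+Cj^{-1+2\varepsilon'},
$$
with other martingale differences of the same size. Hence $O_j\le j^{3\varepsilon'}\sqrt{\ell/j}$ with overwhelming probability. The remaining part of $o_j$ is $O(j^{-1/2+\varepsilon'})$, by Lemma 4.1(2) and the contraction argument in Proposition 4.1. This proves (2). ∎

For $z=E+i\eta$ and small $\varepsilon>0$, set $L_\pm=\lceil\eta^{-1/2\mp\varepsilon}\rceil$.

**Corollary 5.1.** *The bound in Proposition 5.1(1) has overwhelming probability at $j=L_+$. If it holds and $M$ is bounded, then $Y(z)=(1+o(1))Y_{L_+}(z)$ as $\eta\downarrow0$, uniformly in $E$.*

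*Proof.* We have $\eta\ge L_+^{-2+\varepsilon}$. By the Schur complement formula, the compression of $(M-z)^{-1}$ to $V_j$ is obtained from $G_j$ by a perturbation supported on $W_j$, of norm $O(1/\eta)$. Two applications of the resolvent identity give $|h(z)-h_j(z)|\le C\eta^{-3}\|u_j\|\|v_j\|$. This is smaller than any power of $\eta$, whereas $Y(z)\ge c\eta$. ∎

## 6. Upper bounds

**Proposition 6.1.** *Let $J\subset\mathcal C$, and let $q=q(E)$ be a bounded real function on $J$. Almost surely, as $\eta=2^{-k}\to0$,*
$$
\sum_{E\in J\cap\eta\mathbb Z}\eta^{\theta q(q-1)/2}\,Y(E+i\eta)^q\le\eta^{-1-o(1)}.\tag{6.1}
$$

*Proof.* Let $\Omega(j_0)$ be the event that all points of $\mathcal Z$ are regular at all times $j\ge j_0$. By Proposition 4.1, almost surely it occurs for some $j_0$. Condition on $\mathcal F_{j_0}$. In this proof constants may depend on $\mathcal F_{j_0}$; by compactness they are uniform in $z$. We claim that
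$$
\mathbb E_{j_0}\big[1_{\Omega(j_0)}Y_{L_+}(z)^q\big]\le C\eta^{-\theta q(q-1)/2-C'\varepsilon},\tag{6.2}
$$
where $C'$ is deterministic and independent of $\varepsilon$. Markov's inequality, the Borel–Cantelli lemma and Corollary 5.1 then give (6.1).

All processes below are set to zero after the first failure of regularity at $E$ or $z$. If $q\notin(0,1)$, then $q(q-1)\ge0$ and (6.2) follows by iterating (4.4).

Let $0<q<1$. Put $s=\min(q,1-q)$, $L=\lceil\eta^{-1/2}\rceil$ and $\widetilde T_j=T_j(E)+j^2$. Let $\tau\le L$ be the first time $j\ge j_0$ at which $\eta\widetilde T_j\ge1$. Then $\eta\widetilde T_j\le C$ for $j\le\tau$. By (4.4), the left side of (6.2) is at most $C\,\mathbb E_{j_0}Y_\tau(z)^q$. By Lemma 4.2, with overwhelming probability,
$$
Y_\tau(z)^q\le CL^{2\varepsilon}\max_{j\le\tau}\big(\eta\widetilde T_jY_j(E)\big)^q\le CL^{2\varepsilon}\eta^s\max_{j\le L}U_j,\qquad U_j=\widetilde T_j^{\,s}\,Y_j(E)^q.\tag{6.3}
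$$
The function $(T,Y)\mapsto T^sY^q$ is concave because $s+q\le1$. Hence (4.4), (4.5) and $\widetilde T_j\ge j^2$ give
$$
\mathbb E_jU_{j+1}\le(1+Cj^{-5/4})U_j+Cj^{2s-1}Y_j(E)^q.
$$
Iterating (4.4) at the real energy gives $\mathbb E_{j_0}Y_j(E)^q\le Cj^{-\theta q(1-q)}$. Since $\theta<2$, we have $2s\ge\theta q(1-q)$. The maximal inequality for nonnegative supermartingales, with the source terms above, yields
$$
\mathbb P\Big(\max_{j\le L}U_j>t\ \Big|\ \mathcal F_{j_0}\Big)\le Ct^{-1}L^{2s-\theta q(1-q)}\log L.
$$
Insert this in (6.3) and integrate the tail. Since $Y_\tau(z)\le1/\eta$, the integration costs only a logarithm and the exceptional event is negligible. This proves (6.2). ∎

*Proof of the upper bound in Theorem 2.1.* Choose $J\subset\mathcal C$ containing $I$ in its interior, and take
$$
q(E)=\frac{1+\theta(E)/2-d}{\theta(E)},\qquad\text{so that}\qquad f_E(d)=1-\frac{q^2\theta}2.\tag{6.4}
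$$
Fix $\varepsilon>0$. By Lemma 2.1, $\mathcal L(d)\cap I$ is covered by the sets on which $\eta^{d-1+\varepsilon}\le Y(E+i\eta)\le\eta^{d-1-\varepsilon}$ for all dyadic $\eta\le2^{-k}$, where $k\ge1$. By Harnack's inequality, a grid point within $\eta$ of such a subset of $I$ contributes at least $\eta^{F-1+C\varepsilon}$ to (6.1). There are therefore at most $\eta^{-F-C\varepsilon}$ such grid points. Hence the dimension is at most $F$ if $F\ge0$, and the set is empty if $F<0$. ∎

## 7. Lower bound

It remains to treat $F>0$. By continuity, it suffices to prove that almost surely
$$
\dim_H(\mathcal L(d)\cap I)\ge f_*:=\min_{E\in I}f_E(d)
$$
for intervals $I$ of length at most $c_0$ with $f_*>0$. Define $q$ by (6.4). Then $q^2\theta<2$ on $I$.

Condition on $\mathcal F_{j_0}$, where $j_0$ is large and all energies are regular at time $j_0$. For $E\in I$, define the martingale
$$
Z_j(E)=\prod_{k=j_0}^{j-1}\frac{\chi_{k+1}r_k^q}{\mathbb E_k[\chi_{k+1}r_k^q]},
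$$
which stays at zero once it vanishes. Let $\mathbb Q_E$ be the law of the blocks which has density $Z_j(E)$ on each $\mathcal F_j$. Under $\mathbb Q_E$, the energy $E$ is always regular and $M$ is bounded. By (4.4), for $p\ge1$ and $Z_j>0$,
$$
\mathbb E_j(Z_{j+1}/Z_j)^p=1+p(p-1)q^2\theta/j+O(j^{-5/4}).\tag{7.1}
$$
In particular $\mathbb E_{j_0}Z_j^2\le Cj^4$. By Cauchy–Schwarz, events in $\mathcal F_j$ of overwhelming probability keep this property under $\mathbb Q_E$.

**Lemma 7.1.** *We have $E\in\mathcal L(d)$ almost surely under $\mathbb Q_E$. For every $\varepsilon>0$ and sufficiently large $j_0$,*
$$
\mathbb Q_E\big(Z_j\le j^{q^2\theta+\varepsilon}\text{ for all }j\ge j_0\big)\ge1/2.\tag{7.2}
$$

*Proof.* By (4.4), under $\mathbb Q_E$ the variable $\log r_j$ has conditional mean $(2q-1)\theta/j+O(j^{-5/4})$ and conditional variance $O(1/j)$. Since $\sum_j1/(j\log^2j)<\infty$, the martingale strong law gives
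$$
Y_j(E)=j^{(2q-1)\theta+o(1)}=j^{2(1-d)+o(1)}.\tag{7.3}
$$
Moreover, $\log Z_j$ equals $q^2\theta\log(j/j_0)+O(1)$ plus $q$ times the martingale part of $\log Y_j$. The Hájek–Rényi inequality gives (7.2).

Choose $s>0$ with $q^2\theta/(1-s)<2$. Hölder's inequality, (7.1) with $p=1/(1-s)$, and (4.5) give
$$
\mathbb E_j^{\mathbb Q_E}\widetilde T_{j+1}^{\,s}\le\Big(1+\frac{sq^2\theta}{(1-s)j}+Cj^{-5/4}\Big)\widetilde T_j^{\,s}+Cj^{2s-1}.
$$
Thus $\mathbb E^{\mathbb Q_E}\widetilde T_j^{\,s}=O(j^{2s})$. The maximal inequality on dyadic intervals and the Borel–Cantelli lemma give $T_j\le j^{2+o(1)}$. Since $d<2$, (4.8) and (7.3) now yield $\|\phi_j\|^2\le j^{2+o(1)}Y_j(E)$. By (4.7),
$$
Y_{L_-}(E+i\eta)=\eta^{(d-1)(1-2\varepsilon)+o(1)}.
$$

Apply (4.4) at $z=E+i\eta$ between $L_-$ and $L_+$, with exponents $\pm\varepsilon^{-1/2}$. On the event of regularity, the corresponding moments of $Y_{L_+}(z)/Y_{L_-}(z)$ are $O(\eta^{-C})$, with $C$ independent of $\varepsilon$. Hence
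$$
\mathbb P\Big(\Big|\log\frac{Y_{L_+}(z)}{Y_{L_-}(z)}\Big|>\varepsilon^{1/4}\log\frac1\eta\ \Big|\ \mathcal F_{j_0}\Big)=O\big(\eta^{\varepsilon^{-1/4}-C}\big).
$$
For small $\varepsilon$, Cauchy–Schwarz shows that these events have summable $\mathbb Q_E$-probabilities along dyadic $\eta$. Use Corollary 5.1 and let $\varepsilon\to0$. We obtain $Y(E+i\eta)=\eta^{d-1+o(1)}$, and Lemma 2.1 applies. ∎

Fix a small $\varepsilon>0$. Let $\widetilde Z_j(E)$ equal $Z_j(E)$ if the inequality in (7.2) holds up to time $j$, and zero otherwise.

**Lemma 7.2.** *Uniformly in large $j_0$, in $j\ge j_0$ and in distinct $E,E'\in I$,*
$$
\mathbb E_{j_0}\big[\widetilde Z_j(E)\widetilde Z_j(E')\big]\le C|E-E'|^{f_*-1-3\varepsilon},
$$
*where $C$ is deterministic.*

*Proof.* Let $j_1=\max(j_0,\lceil|E-E'|^{-1/2-\varepsilon}\rceil)$. If $j_0<j\le j_1$, bound one factor by the truncation and use $\mathbb E_{j_0}Z_j=1$ for the other. This gives the assertion, since $q^2\theta\le2(1-f_*)$. For $j=j_0$ it is trivial.

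For $j\ge j_1$, let $H_j=Z_jZ_j'/(Z_{j_1}Z_{j_1}')$, on the event that the denominator is positive. It suffices to show that $\mathbb E_{j_1}H_j\le C$. Taylor expansion and (4.6) give
$$
\mathbb E_jH_{j+1}\le\big(1+Cj^{-1}o_j+Cj^{-5/4}\big)H_j.
$$
Up to time $8j_1$, the bound $o_j\le C$ costs only a constant factor. Afterwards, Proposition 5.1(2) gives $o_j\le j^{-\varepsilon/10}$ with overwhelming probability given $\mathcal F_{j_1}$. By (7.1), $\mathbb E_{j_1}H_j^2\le j^C$. Therefore
$$
\mathbb E_{j_1}H_{j+1}\le(1+Cj^{-1-\varepsilon/10})\,\mathbb E_{j_1}H_j+j^{-2},
$$
and the expectations stay bounded. ∎

*End of the proof of Theorem 2.1.* The measures $\widetilde Z_j(E)\,dE$ on $I$ form a nonnegative supermartingale. They converge weakly, almost surely, to a measure $\nu$. By Lemma 7.2 their masses are bounded in $L^2$, so (7.2) gives $\mathbb E_{j_0}\nu(I)\ge|I|/2$. The Paley–Zygmund inequality yields
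$$
\mathbb P(\nu\ne0\mid\mathcal F_{j_0})\ge c>0,\tag{7.4}
$$
with $c$ deterministic and independent of $j_0$. By Lemma 7.2 and Fatou's lemma, almost surely
$$
\iint|E-E'|^{-(f_*-4\varepsilon)}\,d\nu(E)\,d\nu(E')<\infty.
$$

For $\mathcal A\in\mathcal F_j$ and continuous $\varphi\ge0$, the supermartingale property gives
$$
\mathbb E_{j_0}\Big[1_{\mathcal A}\int\varphi\,d\nu\Big]\le\int_I\varphi(E)\,\mathbb Q_E(\mathcal A)\,dE.
$$
Thus the joint measure $\nu(dE)\,d\mathbb P(\cdot\mid\mathcal F_{j_0})$ is dominated by $dE\,d\mathbb Q_E$. By Lemma 7.1, $\nu$ is almost surely carried by $\mathcal L(d)$. Frostman's energy criterion now gives $\dim_H(\mathcal L(d)\cap I)\ge f_*-4\varepsilon$ whenever $\nu\ne0$.

Let $\mathcal D$ be the event that $\nu\ne0$ for some choice of $j_0$. By Proposition 4.1 and (7.4), almost surely $\mathbb P(\mathcal D\mid\mathcal F_{j_0})\ge c$ for all large $j_0$. Lévy's zero-one law gives $\mathbb P(\mathcal D)=1$. Letting $\varepsilon\to0$ completes the proof. ∎

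*Proof of Theorem 2.2.* Fix a compact interval $J\subset\mathcal C$ and $0<s<\varepsilon$. A grid cell of length $\eta$ at $E$ has $\mu$-mass at most $C\eta Y(E+i\eta)$. Apply (6.1) with $q=1\pm s$. The cells on which
$$
Y(E+i\eta)\notin[\eta^{-\theta/2+\varepsilon},\eta^{-\theta/2-\varepsilon}]
$$
have total $\mu$-mass at most $\eta^{s\varepsilon-s^2-o(1)}$. With $q=\pm s$, the same bound holds for the total length of the cells on which $Y\notin[\eta^{\theta/2+\varepsilon},\eta^{\theta/2-\varepsilon}]$. These bounds are summable along dyadic $\eta$. Harnack's inequality and Lemma 2.1 give (1).

With $q=\sqrt{2/\theta}$, each term in (6.1) is at most $\eta^{-1-o(1)}$. Hence, uniformly on $J$,
$$
\mu([E-\eta,E+\eta])\le\eta^{(1-\sqrt{\theta(E)/2})^2-o(1)}.
$$
The exponent is the smaller root of $f_E$. Theorem 2.1, applied to intervals with rational endpoints and to rational $d$ slightly above this root, shows that it cannot be increased. This proves (2). ∎

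**Remark 7.1.** The roots of $f_E$ are $(1\pm\sqrt{\theta/2})^2$. If $\theta<2(\sqrt2-1)^2$ on $I$, both lie in $(0,2)$, and Theorem 2.1 gives the whole spectrum on $I$. Indeed, Theorem 2.2(2) excludes local dimension $0$. Formula (6.1) with $q=-\sqrt{2/\theta}$ gives $Y(E+i\eta)\ge\eta^{1-c}$, which excludes local dimensions $d\ge2$. For larger $\theta$ we have not determined the part $d\ge2$ of the spectrum, and we make no claim about energies with $\theta\ge2$.
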